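\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\Kagg}{K_{\mathrm{agg}}}
\newcommand{\Kind}{K_{\mathrm{ind}}}
\newcommand{\pat}{\boldsymbol{\mathcal{N}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{The Maximum Gain of Linear Coded Polynomial Aggregation over Individual Decoding Equals the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded polynomial aggregation (CPA) recovers a weighted sum of evaluations of a polynomial without decoding the evaluations one by one. We determine the largest advantage that this can give when the responding workers form one of a pre-specified family of sets. We consider degree $d\ge2$ and all linear schemes over $\mathbb{C}$, in which each worker evaluates the polynomial once on a linear combination of the data matrices and the master decodes linearly. With $R$ responses, individual decoding can always handle at least $R/d$ data matrices, and aggregation can handle at most $R$. We construct non-straggler patterns on which both bounds are tight, up to an additive constant that depends only on $d$. The supremum of the aggregation gain is therefore exactly $d$, and any smaller gain is reached with $O(R)$ workers. We also show that, on every pattern with $S$ stragglers, aggregation handles at most $\lfloor S/d\rfloor$ more data matrices than individual decoding. It handles no more at all when every set of $S$ workers may straggle. An example with seven workers shows that a strict gain already occurs in a small system.
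\end{abstract}

\section{Introduction}
A master that distributes a computation over many workers has to cope with \emph{stragglers}, that is, workers whose results arrive late or never. Coded computing adds redundancy to the workers' inputs, so that the master can finish from the responses that do arrive.

Exact recovery has been studied for maximum distance separable codes \cite{lee}, polynomial codes \cite{poly}, MatDot codes \cite{matdot} and entangled polynomial codes \cite{entangled}. For a polynomial $F$ of degree $d$, Lagrange coded computing \cite{lcc} recovers $F(\bm X_1),\dots,F(\bm X_K)$ from any $d(K-1)+1$ responses. Recovering each of these values is called \emph{individual decoding}. With Lagrange coding it costs about $d$ responses per data matrix.

Many applications need only a weighted sum of the values. Gradient coding \cite{gc}, linearly separable computation \cite{lsc} and polynomially coded regression \cite{pcr} are designed for such outputs. Under a privacy constraint and without stragglers, harmonic coding \cite{harmonic} computes the sum with $(d-1)K+2$ workers, whereas individual decoding needs $dK+1$.

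Zhong, Kliewer and Ji \cite{zkj} studied whether aggregation also saves responses in the presence of stragglers. In their formulation of coded polynomial aggregation (CPA), recovery is required only for a pre-specified family of non-straggler sets. For $d\ge2$, they showed that a Lagrange encoder can operate below the threshold $d(K-1)+1$ if at least $(d-1)(K-1)+1$ workers belong to every set of the family.

That comparison takes place among Lagrange encoders that send no uncoded data. Outside this class, the same patterns allow individual decoding, because $K$ of the common workers can each be sent one data matrix. It therefore leaves open whether aggregation can beat the \emph{best} individual-decoding scheme for a given pattern, and by how much. Moreover, the savings in both \cite{harmonic} and \cite{zkj} are at most a factor $d/(d-1)$, which suggests that aggregation matters little for large $d$.

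In this paper, we show that aggregation can remove the entire factor $d$. We compare the two tasks over all linear schemes with one evaluation per worker, for $d\ge2$, and both tasks may be tailored to the pattern. Let $N$ be the number of workers, $S$ the number of stragglers and $R=N-S$. Our contributions are the following.
\begin{enumerate}
\item We construct patterns on which aggregation handles $R-O_d(1)$ data matrices, while no linear scheme decodes more than $R/d+O_d(1)$ individually. Hence the supremum of the gain is exactly $d$. Any gain below $d$ is reached with $N=O(R)$.
\item We prove that on every pattern aggregation handles at most $\lfloor S/d\rfloor$ additional data matrices, and none when all straggler sets of size $S$ are allowed.
\item For all $N$ and $S$, we determine the largest number of additional data matrices up to rounding and a factor depending only on $d$. It is of order $\min\{S,R\}$.
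\item We give a pattern on seven workers, none of which always responds, on which three quadratic evaluations can be aggregated but only two can be decoded individually.
\end{enumerate}

The aggregation scheme adapts the telescoping idea of harmonic coding \cite{harmonic}. Most of the work lies in the converse for individual decoding. It combines Gallai's theorem \cite{ramsey}, the matroid union theorem \cite{oxley} and the splitting theorem of Lovitz and Petrov \cite{lp}. Annihilating a set of responses by a product of $d$ linear forms is the method of the converse in \cite{lcc}, and Nagel and Trok \cite{nt} use matroid partitions for a related interpolation problem.

\section{Problem Formulation}
\subsection{Linear CPA over a Pre-Specified Non-Straggler Pattern}
Throughout, $d\ge2$ and $[n]\triangleq\{1,\dots,n\}$. The master holds data matrices $\bm X_1,\dots,\bm X_K$ of a common size over $\mathbb C$. A polynomial $F$ of degree at most $d$ acts on them element-wise. Given weights $\bm w\in(\mathbb C\setminus\{0\})^K$, the master wants
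\begin{equation}
\bm Y\triangleq\sum_{k=1}^K w_kF(\bm X_k).
\end{equation}

\begin{definition}[Non-Straggler Pattern \cite{zkj}]
Let $N>S\ge0$ and $R\triangleq N-S$. A \emph{non-straggler pattern} $\pat$ is a nonempty family of $R$-element subsets of $[N]$, called \emph{non-straggler sets}. It is \emph{complete} if it contains all such subsets.
\hfill$\diamond$
\end{definition}

A \emph{linear scheme} has three phases.
\subsubsection{Encoding}
The master chooses an encoding vector $\bm a_n\in\mathbb C^K$ for each worker $n$ and sends it $\widetilde{\bm X}_n=\sum_k a_{n,k}\bm X_k$.
\subsubsection{Computing}
Worker $n$ returns $F(\widetilde{\bm X}_n)$.
\subsubsection{Decoding}
The master forms linear combinations of the responses of a set $\mathcal N\in\pat$. The scalar coefficients may depend on $\mathcal N$, but not on the data.

This class contains replication, Lagrange coding and the schemes of \cite{zkj}, for every choice of data and evaluation points.

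\begin{definition}[Aggregation Gain]
Let $\Kagg(\pat)$ be the largest $K$ such that, for every $\bm w$, some linear scheme recovers $\bm Y$ from every $\mathcal N\in\pat$ for every $F$. Let $\Kind(\pat)$ be the largest $K$ such that some linear scheme recovers all of $F(\bm X_1),\dots,F(\bm X_K)$ from every $\mathcal N\in\pat$ for every $F$. The \emph{aggregation gain} is $\Gamma(\pat)\triangleq\Kagg(\pat)/\Kind(\pat)$.
\hfill$\diamond$
\end{definition}

\subsection{Individual Decoding Baseline}
Both tasks reduce to span conditions. Let $\bm e_k$ denote the $k$-th unit vector. For a vector $\bm\lambda$ and a set $\mathcal A$ of workers, define
\[
\Delta(\bm\lambda)\triangleq\sum_k\lambda_k\bm e_k^{\otimes d},\qquad
\mathcal V(\mathcal A)\triangleq\spn\{\bm a_n^{\otimes d}:n\in\mathcal A\}.
\]

\begin{lemma}
\label{le-tensor}
The following statements hold.
\begin{enumerate}
\item If $\sum_k\lambda_kF(\bm X_k)$ is recoverable from $\mathcal A$ for one $F$ of degree exactly $d$, then $\Delta(\bm\lambda)\in\mathcal V(\mathcal A)$.
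\item If $\Delta(\bm\lambda)\in\mathcal V(\mathcal A)$ and every nonzero $\bm a_n$ has coordinate sum $1$, then this sum is recoverable for every $F$.
\item $\Kind(\pat)\ge K$ if and only if there are $\bm a_n\in\mathbb C^K$ with $\bm e_k^{\otimes d}\in\mathcal V(\mathcal N)$ for all $k\in[K]$ and $\mathcal N\in\pat$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For the first statement, take the homogeneous part of degree $d$ of the decoding identity. For the second, write $\Delta(\bm\lambda)=\sum_nb_n\bm a_n^{\otimes d}$ and contract $d-i$ factors with the all-one vector. This shows that the coefficients $b_n$ decode $F(x)=x^i$ for each $0\le i\le d$.

Necessity in the third statement follows from the first. For sufficiency, the span condition is preserved when the $K$ coordinates are multiplied by nonzero scalars. Generic scalars give every nonzero $\bm a_n$ a nonzero coordinate sum, which we normalize to $1$.
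\end{IEEEproof}

Our converses use only the span conditions. They therefore also hold for schemes designed for a single $\bm w$ and a single $F$ of degree $d$.

Contracting $d-1$ factors with $\bm e_k$ shows that
\begin{equation}
\label{eq-span}
\Delta(\bm w)\in\mathcal V(\mathcal A)\ \Longrightarrow\ \spn\{\bm a_n:n\in\mathcal A\}=\mathbb C^K .
\end{equation}
Lagrange coding decodes individually whenever $R\ge d(K-1)+1$. Hence every pattern satisfies
\begin{equation}
\label{eq-baseline}
\lceil R/d\rceil\le\Kind(\pat)\le\Kagg(\pat)\le R,
\end{equation}
and so $1\le\Gamma(\pat)\le d$.

\section{Main Results}
\subsection{The Maximum Aggregation Gain}
Our main result is that a single pattern can make both ends of \eqref{eq-baseline} tight.

\begin{theorem}
\label{th-main}
For every $d\ge2$ there is an integer $\kappa_d$ with the following property. For all integers $R\ge Q\ge1$, there is a pattern $\pat$ with non-straggler sets of size $R$, on $N\le\kappa_dQ(R/Q)^{d^2}$ workers, such that
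\begin{equation}
\Kagg(\pat)\ge R-\kappa_dQ,\qquad \Kind(\pat)\le\frac Rd+\kappa_dQ .
\end{equation}
In particular, $\sup_{\pat}\Gamma(\pat)=d$.
\end{theorem}
\begin{IEEEproof}
Section~\ref{sec-construction} gives the pattern and the aggregation scheme. The bound on $\Kind$ is proved in Appendix~\ref{app-main}, using Appendices~\ref{app-tools}--\ref{app-cells}.
\end{IEEEproof}

With $Q=1$, the number of workers is polynomial in $R$. Aggregation then needs only a constant number of responses more than a system without stragglers. For individual decoding, knowing the same pattern is worth only a constant number of data matrices over plain Lagrange coding.

With $Q=\lceil\delta R\rceil$ for a small fixed $\delta>0$ and $R\ge1/\delta$, we get $N\le\kappa_d\delta^{1-d^2}R$ and $\Gamma\ge d-O_d(\delta)$. Thus any gain below $d$ occurs in arbitrarily large systems in which a constant fraction of the workers respond.

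\subsection{A Bound Based on the Number of Stragglers}
Most workers straggle in the patterns of Theorem~\ref{th-main}. The next theorem shows that a large gain requires this.

\begin{theorem}
\label{th-upper}
For every $d\ge2$ and every pattern with $N$ workers and $S$ stragglers,
\begin{equation}
\label{eq-upper}
\Kagg(\pat)\le\Kind(\pat)+\lfloor S/d\rfloor,
\end{equation}
and hence $\Gamma(\pat)\le\min\{d,\,N/(N-S)\}$. For the complete pattern,
\begin{equation}
\label{eq-complete}
\Kagg=\Kind=\max\left\{\left\lfloor\frac N{S+1}\right\rfloor,\left\lceil\frac{N-S}d\right\rceil\right\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app-upper}.
\end{IEEEproof}

The proof converts any aggregation scheme into a combination of replication and one Lagrange code. The value in \eqref{eq-complete} is the known optimum for individual decoding \cite{lcc}, and a related converse for the bilinear inner product is contained in \cite{entangled}. By \eqref{eq-complete}, restricting the pattern, as proposed in \cite{zkj}, is necessary for any gain.

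Together, the two theorems determine the order of the additive gain for all parameters.

\begin{corollary}
\label{coro}
For every $d\ge2$ there is a constant $\kappa_d'$ such that, for all $N>S\ge0$,
\[
\left\lfloor\frac{\min\{S,R\}}{\kappa_d'}\right\rfloor\le\max_{\pat}\,(\Kagg-\Kind)\le\min\left\{\frac Sd,R\right\},
\]
where $\pat$ ranges over the patterns with parameters $N$ and $S$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app-upper}.
\end{IEEEproof}

\begin{remark}
The constant $\kappa_d$ involves a Ramsey-type number and is very large, so Theorem~\ref{th-main} describes a limit and is not a practical design. We do not determine the exact maximum gain for a fixed ratio $S/N$. We also make no claim about nonlinear decoders, or about codes that cut the matrices into pieces and encode the pieces differently.
\end{remark}

\subsection{Explicit Construction for Theorem~\ref{th-main}}
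\label{sec-construction}
Set
\[
r\triangleq d^2,\qquad t\triangleq(d-1)r+2,\qquad m\triangleq2r^4(2r)^{d-1}.
\]
In $\mathbb Z^r$, let $\bm u_i=d(\bm e_1+\dots+\bm e_i)$ for $0\le i\le r$, and define
\[
\mathcal T_0\triangleq\{\bm u_0,\bm u_r\}\cup\{\bm u_{i-1}+x\bm e_i: i\in[r],\ x\in[d-1]\}.
\]
This is a lattice path with its inner corners removed, and it has $t$ points. A \emph{staircase} is a set $\bm p+h\mathcal T_0$ with $\bm p\in\mathbb Z^r$ and $h$ a positive integer. By Gallai's theorem (Fact~\ref{fact-gallai} in Appendix~\ref{app-tools}), we can fix $\ell=\ell(d)$ such that every coloring of $[\ell]^r$ with $r+1$ colors has a monochromatic staircase.

If $R\le mtQ$, the pattern with $N=R$ satisfies Theorem~\ref{th-main} for any $\kappa_d\ge mt$. So assume that $K\triangleq R-mtQ\ge1$.

{\bf Construction of the pattern:}
There are three kinds of workers.
\begin{itemize}
\item The $K$ \emph{core} workers are indexed by $[K]$ and split into $Q$ clusters of size at most $\lceil K/Q\rceil\le R/Q$. A \emph{block} is an $r$-element subset of a cluster.
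\item Each block has its own \emph{pool} of $\ell^r$ workers, indexed by $[\ell]^r$.
\item There are $mtQ$ \emph{reserve} workers, whose only purpose is to equalize set sizes.
\end{itemize}
To form a non-straggler set, remove at most $mQ$ pairwise disjoint blocks from the core. For each removed block, add one staircase from its pool. Then add reserve workers until the set has size $R$. The pattern consists of all sets formed in this way. It has $N\le(1+\ell^r)Q(R/Q)^r$ workers.

{\bf Construction of the encoding vectors:}
Core worker $k$ gets $\bm e_k$, and the reserve is not used. For a block $\{k_1,\dots,k_r\}$, let $\epsilon_i=(-1)^{(d+1)i}$ and choose $\xi_i$ with $\xi_i^d=\epsilon_iw_{k_i}$. Worker $\bm p\in[\ell]^r$ of its pool gets
\[
\bm a(\bm p)=\theta\bm e_{k_1}+\sum_{i=1}^rp_i\xi_i\bm e_{k_i},
\]
where $\theta$ is chosen so that no $\bm a(\bm p)$ has coordinate sum zero.

On a staircase $\bm p+h\mathcal T_0$, the $d$-th finite difference along the $i$-th segment gives
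\begin{multline*}
\sum_{x=0}^d(-1)^{d-x}\binom dx\,\bm a\big(\bm p+h(\bm u_{i-1}+x\bm e_i)\big)^{\otimes d}\\
=d!\,h^d\,\xi_i^d\,\bm e_{k_i}^{\otimes d}.
\end{multline*}
Multiply by $\epsilon_i$ and sum over $i\in[r]$. For $0<i<r$, the corner $\bm p+h\bm u_i$ has coefficient $\epsilon_i+(-1)^d\epsilon_{i+1}=0$. Hence $\sum_iw_{k_i}\bm e_{k_i}^{\otimes d}$ lies in the span of the tensors of the staircase.

Adding the terms of the remaining core workers gives $\Delta(\bm w)\in\mathcal V(\mathcal N)$ for every non-straggler set $\mathcal N$. After each vector is normalized to coordinate sum $1$, Lemma~\ref{le-tensor} yields $\Kagg\ge R-mtQ$.

The intuition for the converse is as follows. To beat Lagrange coding, an individual-decoding scheme must leave many data matrices dependent on fewer than $d$ core workers each. When those workers straggle, the pools must replace them. However, every pool contains a staircase that either misses one of the $r$ affected values entirely or supplies at most $d+1$ linear equations on them. Since $(d-1)(d+1)<r$, the blocks can be chosen so that too few equations arrive.

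\section{A Seven-Worker Example}
A strict gain does not need a large system. Let $d=2$, $N=7$ and $S=3$, and take the non-straggler sets
\begin{equation}
\label{eq-example}
\begin{gathered}
\{1,2,6,7\},\quad\{1,3,5,7\},\quad\{1,4,5,6\},\\
\{3,4,6,7\},\quad\{2,4,5,7\},\quad\{2,3,5,6\}.
\end{gathered}
\end{equation}
Their intersection is empty, so the sufficient condition of \cite{zkj} does not apply.

\begin{proposition}
\label{prop}
For $d=2$, the pattern \eqref{eq-example} has $\Kagg=3$ and $\Kind=2$. Thus it meets \eqref{eq-upper} with equality.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app-example}.
\end{IEEEproof}

\appendices

\section{Known Results Used in the Proofs}
\label{app-tools}
Families of vectors may contain repetitions. A finite family of nonzero vectors is \emph{connected} if it cannot be split into two nonempty parts whose spans meet only in $0$. Every such family partitions into connected components, and its span is the direct sum of their spans \cite{oxley}.

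\begin{fact}[{Splitting Theorem \cite[Theorem 4]{lp}}]
\label{fact-split}
Let $\{\bm y_{n,1}\otimes\dots\otimes\bm y_{n,d}\}_n$ be a connected family of nonzero product tensors, and let $D_i=\dim\spn\{\bm y_{n,i}\}_n$. Then the span of the family has dimension at least $1+\sum_{i=1}^d(D_i-1)$.
\end{fact}

\begin{fact}[Matroid Union \cite{oxley}]
\label{fact-union}
Let $E$ be a finite family of vectors. The largest subfamily that can be partitioned into $d$ linearly independent parts has size $\min_{E'\subseteq E}\big(|E\setminus E'|+d\rank E'\big)$.
\end{fact}

\begin{fact}[Gallai's Theorem \cite{ramsey}]
\label{fact-gallai}
For every finite $\mathcal T_0\subset\mathbb Z^r$ and every number of colors, there is an $\ell$ such that every coloring of $[\ell]^r$ has a monochromatic set $\bm p+h\mathcal T_0$ with $h$ a positive integer.
\end{fact}

\section{What a Pool Can Supply}
\label{app-pool}
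\begin{lemma}
\label{le-pool}
Assign to each $\bm p\in[\ell]^r$ a tensor $\bm y_{\bm p}=\bm y_{\bm p,1}\otimes\dots\otimes\bm y_{\bm p,d}$, possibly zero, with factors in $\mathbb C^r$. Then there is a staircase $\mathcal T\subseteq[\ell]^r$ for which the space
\[
\Lambda=\big\{\bm\lambda\in\mathbb C^r:\Delta(\bm\lambda)\in\spn\{\bm y_{\bm p}:\bm p\in\mathcal T\}\big\}
\]
lies in a coordinate hyperplane or has dimension at most $d+1$.
\end{lemma}
\begin{IEEEproof}
If some factor of $\bm y_{\bm p}$ has a zero coordinate, color $\bm p$ by the index $k\in[r]$ of one such coordinate. Otherwise color it $0$. Let $\mathcal T$ be a monochromatic staircase. If its color is $k\ge1$, the $(k,\dots,k)$ entry of each of its tensors vanishes, so $\lambda_k=0$ on $\Lambda$.

Now suppose that the color is $0$ and that $\Lambda$ lies in no coordinate hyperplane. Let $E$ consist of the $t$ tensors $\bm y_{\bm p}$, $\bm p\in\mathcal T$, and the $r$ unit tensors $\bm e_k^{\otimes d}$. Then
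\begin{equation}
\label{eq-pool}
\dim\spn E\le t+r-\dim\Lambda=dr+2-\dim\Lambda .
\end{equation}
Each unit tensor occurs in a linear relation in $E$, and hence in a relation inside its own component. The unit tensors are independent, so that component contains some $\bm y_{\bm p}$.

If one component contains all $r$ unit tensors, Fact~\ref{fact-split} gives $\dim\spn E\ge d(r-1)+1$. Otherwise, consider a component with $r'$ unit tensors, where $0<r'<r$. In each position, its factors include $r'$ unit vectors and a vector with no zero coordinate, so they span at least $r'+1$ dimensions. By Fact~\ref{fact-split}, the component spans more than $dr'$ dimensions. Summing over components gives $\dim\spn E>dr$. In both cases, \eqref{eq-pool} yields $\dim\Lambda\le d+1$.
\end{IEEEproof}

\section{Data That Depend on Few Core Workers}
\label{app-cells}
\begin{lemma}
\label{le-cells}
Let $V$ be spanned by $\bm v_1,\dots,\bm v_{K'}$, and let $\bm a_1,\dots,\bm a_K\in V$. Suppose that $d\dim V-K\ge d^2M$ for an integer $M\ge1$. After renumbering the $\bm v_k$, there are an integer $0\le j\le d-1$, disjoint $j$-element sets $\mathcal Z_1,\dots,\mathcal Z_M\subseteq[K]$, and subspaces $L_1,\dots,L_d\subseteq V$ such that:
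\begin{itemize}
\item[(i)] $\bm v_1,\dots,\bm v_M$ are linearly independent modulo each $L_i$;
\item[(ii)] if $n\notin\bigcup_c\mathcal Z_c$, then $\bm a_n\in L_i$ for some $i$;
\item[(iii)] if $n\in\mathcal Z_c$, then $\bm a_n\in L_i+\mathbb C\bm v_c$ for every $i$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For a subspace $U$ and a set $\mathcal K\subseteq[K']$, define
\begin{align*}
\sigma(U)&=d\dim U-|\{n:\bm a_n\in U\}|,\\
\rho(\mathcal K)&=\min\{\sigma(U):\bm v_k\in U\text{ for all }k\in\mathcal K\}.
\end{align*}
These definitions are modeled on Hrushovski's predimension and dimension \cite{hrushovski}. We have
\begin{equation}
\label{eq-submod}
\sigma(U+U')+\sigma(U\cap U')\le\sigma(U)+\sigma(U').
\end{equation}
Applying \eqref{eq-submod} to minimizers shows that $\rho$ is submodular. Adding one index increases $\rho$ by an integer between $0$ and $d$. Also, $\rho(\emptyset)\le0$ and $\rho([K'])=\sigma(V)\ge d^2M$.

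{\bf Choice of $\bm v_1,\dots,\bm v_M$:}
Add the indices one at a time, always choosing one that increases $\rho$ the most. By submodularity, the increments are non-increasing. Their sum is at least $d^2M$, so some value $\gamma\in[d]$ occurs $M$ times in a row. Number the indices of this run $1,\dots,M$, and let $\mathcal K_0$ be the set chosen before it. For $c\in[M]$,
\[
\rho(\mathcal K_0\cup[c])=\rho(\mathcal K_0)+c\gamma,\qquad
\rho(\mathcal K_0\cup\{c\})=\rho(\mathcal K_0)+\gamma .
\]
In the second equality, ``$\le$'' follows from the greedy choice and ``$\ge$'' from submodularity.

Let $U_0$ be a minimizer for $\mathcal K_0$ of largest dimension. If $U$ is a minimizer for $\mathcal K_0\cup\{c\}$, then so is $U+U_0$, by \eqref{eq-submod} and $\sigma(U\cap U_0)\ge\sigma(U_0)$. From now on we work in $V/U_0$ and discard the $\bm a_n$ that lie in $U_0$. This subtracts $\sigma(U_0)$ from $\sigma$, and we obtain:
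\begin{itemize}
\item[(a)] $\sigma(0)=0$, and $\sigma(U)>0$ for $U\ne0$;
\item[(b)] $\sigma(U)\ge\gamma$ if $\bm v_c\in U$, with equality for some such $U=U_c$;
\item[(c)] $\sigma(U)\ge c\gamma$ if $\bm v_1,\dots,\bm v_c\in U$.
\end{itemize}
In particular, $\bm v_c\neq0$.

Let $W_0=0$ and $W_c=U_1+\dots+U_c$. By (c) and \eqref{eq-submod},
\[
c\gamma\le\sigma(W_c)\le\sigma(W_{c-1})+\gamma-\sigma(W_{c-1}\cap U_c).
\]
Induction and (a) give $\sigma(W_c)=c\gamma$ and $W_{c-1}\cap U_c=0$. Hence $W\triangleq W_M$ is the direct sum of the $U_c$, and $\sigma(W)=\sum_c\sigma(U_c)$. It follows that every $\bm a_n\in W$ lies in exactly one $U_c$.

{\bf Partition of the $\bm a_n$:}
Let $E'$ be any subfamily of the $\bm a_n$ outside $W$. By (c), $\sigma(W+\spn E')\ge\sigma(W)$, so $|E'|$ is at most $d$ times the rank of $E'$ modulo $W$. By Fact~\ref{fact-union}, the $\bm a_n$ outside $W$ split into $d$ parts, each independent modulo $W$.

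Put $j=d-\gamma$. The space $U_c$ contains exactly $d(\dim U_c-1)+j$ of the $\bm a_n$. For any subfamily $E'$ of these, apply (b) to $\mathbb C\bm v_c+\spn E'$. This shows that $|E'|-j$ is at most $d$ times the rank of $E'$ modulo $\bm v_c$. By Fact~\ref{fact-union}, we can remove $j$ of these vectors so that the rest split into $d$ parts that are independent modulo $\bm v_c$. By counting, each part is a basis of $U_c/\mathbb C\bm v_c$. Let $\mathcal Z_c$ index the removed vectors.

Let $L_i$ be the span of the $i$-th parts from all $M+1$ partitions, lifted to $V$ so that it contains $U_0$. In $V/U_0$, these parts together with $\bm v_1,\dots,\bm v_M$ are linearly independent, which gives (i). Statement (ii) holds by construction. Statement (iii) holds because $\bm v_c$ and the $i$-th part in $U_c$ span $U_c$.
\end{IEEEproof}

\section{Proof of the Converse in Theorem~\ref{th-main}}
\label{app-main}
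Consider the pattern of Section~\ref{sec-construction}. Put $\mu=16d^2(2m\ell)^r$ and $M=\mu Q$. Suppose that a linear scheme with vectors $\bm a_n\in\mathbb C^{K'}$ decodes individually, where
\begin{equation}
\label{eq-assume}
K'\ge K/d+(mt+d\mu)Q .
\end{equation}
We derive a contradiction. This proves the theorem with $\kappa_d=mt+d\mu$, which also exceeds $1+\ell^r$.

Let $V$ be the quotient of $\mathbb C^{K'}$ by the span of the reserve vectors. By \eqref{eq-assume}, $d\dim V-K\ge d^2M$. Apply Lemma~\ref{le-cells} to the core vectors, with $\bm v_k$ the image of $\bm e_k$, and lift each $L_i$ to $\mathbb C^{K'}$. Then (i)--(iii) hold with $\bm e_c$ in place of $\bm v_c$, and every $L_i$ contains the reserve vectors.

We call the indices $c\in[M]$ \emph{cells} and write $\mathcal Z_c=\{z_{c,1},\dots,z_{c,j}\}$. For each \emph{layer} $s\in[j]$, sort the cells by the cluster that contains $z_{c,s}$. Cut each class into \emph{groups} of at most $\mu$ cells, using at most $M/\mu+Q=2Q$ groups in that layer. A pair $(J,s)$ is \emph{admissible} if $J$ is an $r$-element subset of a group of layer $s$. In that case $\{z_{c,s}:c\in J\}$ is a block, and we denote its pool by $\mathcal P(J,s)$.

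\subsection{Confining Each Pool to Its Own Cells}
A pool vector may involve all the data. The next lemma removes this difficulty.

\begin{lemma}
\label{le-local}
There are a set $\mathcal J$ of $mQ$ cells and a linear map $\Pi:(\mathbb C^{K'})^{\otimes d}\to(\mathbb C^{\mathcal J})^{\otimes d}$ such that:
\begin{enumerate}
\item $\Pi(\bm e_c^{\otimes d})=\bm e_c^{\otimes d}$ for $c\in\mathcal J$;
\item $\Pi(\bm a_n^{\otimes d})$ is a multiple of $\bm e_c^{\otimes d}$ if $n\in\mathcal Z_c$ with $c\in\mathcal J$, and is zero for every other core or reserve worker;
\item if $(J,s)$ is admissible, $J\subseteq\mathcal J$ and $n\in\mathcal P(J,s)$, then $\Pi(\bm a_n^{\otimes d})$ is a tensor product of $d$ vectors in $\mathbb C^J$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\eta=2m/\mu\le1/2$. Independently, place each cell in $\mathcal X_0$ with probability $\eta$, and in each of $\mathcal X_1$ and $\mathcal X_2$ with probability $(1-\eta)/2$. Set $\mathcal X_i=\emptyset$ for $3\le i\le d$.

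Let $\mathcal D$ be the union of the pools $\mathcal P(J,s)$ with $J\subseteq\mathcal X_0$, and let $\mathcal D_c$ be the union of those with $J\subseteq\mathcal X_0\setminus\{c\}$. Then
\[
\mathbb E|\mathcal D|\le d\cdot2Q\cdot\mu^r\eta^r\ell^r=\frac M{8d}.
\]
For $c\in[M]$ and $i\in[d]$, define
\begin{multline*}
H_{c,i}=L_i+\spn\{\bm e_{c'}:c'\in(\mathcal X_0\cup\mathcal X_i)\setminus\{c\}\}\\
+\spn\{\bm a_n:n\in\mathcal D_c\}.
\end{multline*}
This space does not depend on where $c$ is placed.

Fix $i$. All cells $c\notin\mathcal X_0\cup\mathcal X_i$ have the same space $H_{c,i}$. By (i), their vectors $\bm e_c$ are independent modulo its first two summands. So at most $|\mathcal D|$ of them satisfy $\bm e_c\in H_{c,i}$. Each cell lies outside $\mathcal X_0\cup\mathcal X_i$ with probability at least $1/4$, independently of $H_{c,i}$. Taking expectations gives
\[
\sum_{c=1}^M\Pr[\bm e_c\in H_{c,i}]\le4\,\mathbb E|\mathcal D|\le\frac M{2d}.
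\]
By the same independence, the expected number of cells $c\in\mathcal X_0$ with $\bm e_c\notin H_{c,i}$ for all $i$ is at least $\eta M/2=mQ$. Fix an outcome with at least $mQ$ such cells, and let $\mathcal J$ consist of $mQ$ of them.

For $c\in\mathcal J$, choose a linear form $f_{c,i}$ that vanishes on $H_{c,i}$ and has $f_{c,i}(\bm e_c)=1$. Let $\pi_i=(f_{c,i})_{c\in\mathcal J}$ and $\Pi=\pi_1\otimes\dots\otimes\pi_d$.

Each $\pi_i$ annihilates $L_i$ and maps $\bm e_c$ to $\bm e_c$ for $c\in\mathcal J$. For a cell $c'\notin\mathcal J$, at least one of $\pi_1,\pi_2$ annihilates $\bm e_{c'}$. With (ii) and (iii), this proves the first two statements. For the third, if $c\in\mathcal J\setminus J$, then $\mathcal P(J,s)\subseteq\mathcal D_c$, so $f_{c,i}(\bm a_n)=0$ for all $i$.
\end{IEEEproof}

For each admissible $(J,s)$ with $J\subseteq\mathcal J$, apply Lemma~\ref{le-pool} to the tensors $\Pi(\bm a_n^{\otimes d})$ of its pool. We obtain a staircase $\mathcal T(J,s)$ and a space $\Lambda(J,s)\subseteq\mathbb C^J$. Call $(J,s)$ \emph{blind} if some coordinate vanishes on $\Lambda(J,s)$, and fix one such coordinate as its \emph{blind cell}. If $(J,s)$ is not blind, then $\dim\Lambda(J,s)\le d+1$.

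\subsection{Choosing the Non-Straggler Set}
We select admissible pairs in two passes.

{\bf First pass:}
Start from $\mathcal J_0=\mathcal J$. For $s=1,\dots,j$, take a maximal family of disjoint sets $J\subseteq\mathcal J_{s-1}$ with $(J,s)$ admissible and blind.
\begin{itemize}
\item If the family covers at least half of $\mathcal J_{s-1}$, select its pairs, and let $\mathcal J_s$ be the set of their blind cells.
\item Otherwise, select nothing, call layer $s$ \emph{postponed}, and let $\mathcal J_s$ be the uncovered part of $\mathcal J_{s-1}$. By maximality, no admissible $(J,s)$ with $J\subseteq\mathcal J_s$ is blind.
\end{itemize}
In both cases $|\mathcal J_s|\ge|\mathcal J_{s-1}|/(2r)$. Hence $\mathcal J^*\triangleq\mathcal J_j$ satisfies
\begin{equation}
\label{eq-large}
|\mathcal J^*|\ge mQ/(2r)^{d-1}=2r^4Q .
\end{equation}

{\bf Second pass:}
Treat the postponed layers in turn. In layer $s$, select a maximal family of admissible pairs $(J,s)$ with disjoint sets $J\subseteq\mathcal J^*$, subject to one condition: no two cells of $J$ lie together in a previously selected set.

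Each cell shares a selected set of another layer with fewer than $dr$ other cells. Among any $dr^2$ uncovered cells of $\mathcal J^*$ in one group, we could therefore pick a further set $J$ greedily. By maximality, each postponed layer leaves at most $2dr^2Q$ cells of $\mathcal J^*$ uncovered.

The sets of any two selected pairs share at most one cell. Within a layer they are disjoint. A set selected in layer $s$ of the first pass meets $\mathcal J_s$ only in its blind cell, and the sets selected afterwards for other layers lie in $\mathcal J_s$. For two sets from the second pass, the claim is the selection condition.

The blocks of the selected pairs are pairwise disjoint, and there are at most $j|\mathcal J|/r\le mQ$ of them. Remove these blocks from the core, add the staircases $\mathcal T(J,s)$, and pad with reserve workers. The result is a non-straggler set $\mathcal N$.

Call $c\in\mathcal J^*$ \emph{exposed} if $\mathcal Z_c\cap\mathcal N\ne\emptyset$. Every layer that is not postponed covers all of $\mathcal J^*$. So there are at most $2jdr^2Q$ exposed cells.

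\subsection{Counting Equations}
Fix $c\in\mathcal J^*$. By Lemma~\ref{le-tensor}, $\bm e_c^{\otimes d}\in\mathcal V(\mathcal N)$. Applying $\Pi$ gives
\[
\bm e_c^{\otimes d}=\Delta(\bm\lambda_0)+\sum_{(J,s)\text{ selected}}\bm\tau_{J,s}.
\]
Here $\bm\lambda_0\in\mathbb C^{\mathcal J}$ vanishes on the unexposed cells of $\mathcal J^*$, and $\bm\tau_{J,s}\in\Pi(\mathcal V(\mathcal T(J,s)))\subseteq(\mathbb C^J)^{\otimes d}$.

An off-diagonal position involves two distinct cells, so at most one $\bm\tau_{J,s}$ can be nonzero there. The remaining terms are diagonal. Hence every $\bm\tau_{J,s}$ is diagonal, that is, $\bm\tau_{J,s}=\Delta(\bm\lambda_{J,s})$ with $\bm\lambda_{J,s}\in\Lambda(J,s)$. Thus $\bm e_c=\bm\lambda_0+\sum\bm\lambda_{J,s}$.

Restrict this identity to the coordinates in $\mathcal J^*$. The pairs from the first pass contribute zero, because each meets $\mathcal J^*$ at most in its blind cell. Since $c$ was arbitrary, $\mathbb C^{\mathcal J^*}$ is spanned by the unit vectors of the exposed cells and the spaces $\Lambda(J,s)$ from the second pass. There are at most $j|\mathcal J^*|/r$ such spaces, each of dimension at most $d+1$. Therefore
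\[
|\mathcal J^*|\le2jdr^2Q+\frac{j(d+1)}r\,|\mathcal J^*|.
\]
Since $j\le d-1$ and $r=d^2$, we have $j(d+1)\le r-1$ and $jd<r$. It follows that $|\mathcal J^*|\le2jdr^3Q<2r^4Q$. This contradicts \eqref{eq-large} and completes the proof of Theorem~\ref{th-main}.

\section{Proofs of Theorem~\ref{th-upper} and Corollary~\ref{coro}}
\label{app-upper}
\subsection{Proof of Theorem~\ref{th-upper}}
Fix $\bm w$ and an aggregation scheme for $K=\Kagg(\pat)$. Decompose the nonzero tensors $\bm a_n^{\otimes d}$ into connected components, and decompose $\Delta(\bm w)$ along the resulting direct sum. Let $\bm\tau_1,\dots,\bm\tau_b$ be the nonzero summands, and let $\mathcal E_1,\dots,\mathcal E_b$ be the worker sets of their components. Because the sum is direct,
\begin{equation}
\label{eq-comp}
\bm\tau_i\in\mathcal V(\mathcal E_i\cap\mathcal N)\quad\text{for all }i\in[b],\ \mathcal N\in\pat .
\end{equation}
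Let $K_i=\dim\spn\{\bm a_n:n\in\mathcal E_i\}$. By \eqref{eq-span}, $\sum_iK_i\ge K$.

Choose workers of $\mathcal E_i$ whose tensors form a basis of $\mathcal V(\mathcal E_i)$. Delete one that has a nonzero coefficient in $\bm\tau_i$, and call the remaining set $\mathcal H_i$. By Fact~\ref{fact-split}, $|\mathcal H_i|\ge d(K_i-1)$. Since $\bm\tau_i\notin\mathcal V(\mathcal H_i)$, \eqref{eq-comp} shows that $\mathcal E_i\setminus\mathcal H_i$ meets every non-straggler set.

We now build an individual-decoding scheme. For each $i$, replicate one data matrix on $\mathcal E_i\setminus\mathcal H_i$. This handles $b$ matrices. At least $d(K-b)-S$ workers of $\bigcup_i\mathcal H_i$ respond. If this number is positive, a Lagrange code on these workers handles $K-b-\lfloor S/d\rfloor$ further matrices. Otherwise $b\ge K-\lfloor S/d\rfloor$ already. This proves \eqref{eq-upper}. Dividing by $\Kind\ge R/d$ gives $\Gamma\le1+S/R=N/R$.

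For the complete pattern, $|\mathcal E_i\setminus\mathcal H_i|\ge S+1$. Hence
\begin{align*}
N&\ge\sum_{i=1}^b\big(d(K_i-1)+S+1\big)\\
&\ge\min\{d,S+1\}(K-1)+S+1 .
\end{align*}
So either $N\ge K(S+1)$ or $N-S\ge d(K-1)+1$. These are exactly the conditions under which replication and Lagrange coding, respectively, decode $K$ matrices individually. This proves \eqref{eq-complete}.

\subsection{Proof of Corollary~\ref{coro}}
The upper bound follows from \eqref{eq-baseline} and \eqref{eq-upper}. For the lower bound, let $\kappa_d'=\kappa_d(4\kappa_d+2)^{d^2}$ and $Q=\lfloor\min\{S,R\}/\kappa_d'\rfloor$. We may assume that $Q\ge1$. Theorem~\ref{th-main} with $(4\kappa_d+2)Q$ responses gives a pattern on at most $\kappa_d'Q\le\min\{S,R\}$ workers with $\Kagg-\Kind\ge Q$.

We reach the parameters $N$ and $S$ by adding workers that never respond and workers that always respond. A worker of the first kind changes nothing. A worker of the second kind raises $\Kagg$ by at least one, since it can hold an uncoded matrix.

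Such a worker raises $\Kind$ by at most one. Indeed, given a scheme for $K$ matrices, some linear map $\mathbb C^K\to\mathbb C^{K-1}$ annihilates this worker's vector and sends $K-1$ of the unit vectors to the standard basis. Apply it to all encoding vectors and use the third statement of Lemma~\ref{le-tensor}.

\section{Proof of Proposition~\ref{prop}}
\label{app-example}
By \eqref{eq-baseline} and \eqref{eq-upper}, it suffices to show that $\Kagg\ge3$ and $\Kind\le2$.

{\bf Aggregation:}
Let $\omega$ be a primitive cube root of unity, and let
\[
(\beta_1,\dots,\beta_7)=(0,-2,-2\omega,-2\omega^2,1,\omega,\omega^2).
\]
For $f(z)=\sum_{i=0}^4f_iz^i$, put $\phi(f)=f_1-2f_4$. As in \cite{zkj}, consider $P_{\mathcal N}(z)=\prod_{n\in\mathcal N}(z-\beta_n)$. For $\{1,2,6,7\}$ and $\{3,4,6,7\}$, these polynomials are
\[
z^4+3z^3+3z^2+2z\quad\text{and}\quad z^4-z^3+3z^2+2z+4,
\]
and $\phi$ vanishes on both. Up to scalars, the other four arise from the substitutions $z\mapsto\omega^{\pm1}z$, which preserve the kernel of $\phi$. Hence, for each $\mathcal N$, the functional $\phi$ is a linear combination of the evaluations at $\beta_n$, $n\in\mathcal N$.

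Applying $\phi$ to $(u_0+u_1z+u_2z^2)^2$ shows that $q(\bm u)=2u_0u_1-2u_2^2$ is a linear combination of the squares $(u_0+u_1\beta_n+u_2\beta_n^2)^2$, $n\in\mathcal N$. The form $q$ is nondegenerate, so $q(A\bm x)=\sum_kw_kx_k^2$ for some invertible matrix $A$. Take $\bm a_n=A^{\mathsf T}(1,\beta_n,\beta_n^2)^{\mathsf T}$.

By Witt's extension theorem, $A$ can be chosen to map the all-one vector to any nonzero point of the quadric $q=\sum_kw_k$. This quadric is irreducible, so seven planes do not cover it. We can therefore make all seven coordinate sums nonzero, and Lemma~\ref{le-tensor} gives $\Kagg\ge3$.

{\bf Individual decoding:}
Suppose that three matrices can be decoded individually. Say that a worker \emph{holds} $k$ if its vector is a nonzero multiple of $\bm e_k$, and call it \emph{mixed} if it holds no $k$.

For a non-straggler set, consider its nonzero tensors together with the three tensors $\bm e_k^{\otimes2}$. They span at most four dimensions, and each component is spanned by its workers' tensors. By Fact~\ref{fact-split}, a component whose factors span $D$ dimensions has dimension at least $2D-1$. This leaves two possibilities.
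\begin{itemize}
\item[(A)] The set contains holders of $1$, $2$ and $3$.
\item[(B)] One worker holds some $k$, and the other three have pairwise independent vectors whose $k$-th coordinate is zero.
\end{itemize}

No single worker meets all six sets, and a pair does so only if it lies in $\{5,6,7\}$. If (A) held for all six sets, we would need at least $2+3+3>7$ workers. So some set satisfies (B) but not (A), say with $k=1$. It contains at least two mixed workers, whose vectors have support $\{2,3\}$.

Any two workers lie in a common non-straggler set, and a set with two mixed workers satisfies (B). Hence every mixed worker has first coordinate zero. Let $\mathcal Z$ be the set of holders of $1$. Every non-straggler set contains one or two members of $\mathcal Z$, and if it contains two, its other workers hold $2$ and $3$. The pattern is invariant under permutations of $\{1,2,3,4\}$ together with the induced permutations of $\{5,6,7\}$, so three cases remain.
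\begin{itemize}
\item If $5,6\in\mathcal Z$, then none of the workers $1,\dots,6$ is mixed. This contradicts the existence of two mixed workers.
\item If $\mathcal Z\cap\{5,6,7\}=\{5\}$, then $\mathcal Z$ meets both $\{1,2\}$ and $\{3,4\}$. Some non-straggler set then contains three members of $\mathcal Z$, which is impossible.
\item If $\mathcal Z\cap\{5,6,7\}=\emptyset$, then $\mathcal Z$ contains three of $1,2,3,4$. Every pair from $\{5,6,7\}$ must then consist of a holder of $2$ and a holder of $3$, which is impossible.
\end{itemize}
Hence $\Kind\le2$.

\end{document}
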